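# From Gradient Defect to Lipschitz Maps: The Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how the distance from a map $f:\mathbb R^d\to\mathbb R^m$ to the $1$-Lipschitz maps depends on its gradient defect $\Gamma=\mathbb E(\|Df\|_{\mathrm{op}}-1)_+^2$. Under the Gaussian distribution, for $\Gamma\le1/2$, the $L_2$ distance is at most
$$C^m\,\Gamma^{1/3}\log^{3/2}(1/\Gamma),$$
with no dependence on $d$. The exponent $1/3$ is optimal for all $m\ge2$ and $d\ge3$, although real-valued functions admit the exponent $1/2$. For $L_1$ distance, the optimal exponent is $2/5$. For bounded maps, the upper bounds extend to every log-concave distribution.

The upper bound matches violating pairs by optimal transport for an indefinite quadratic cost, and shows that the matched segments cannot crowd together. The lower bound is an explicit planar map that carries a stretch from a thin set to a large one along curves shaped like an hourglass.

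## 1 Introduction

A map $g:\mathbb R^d\to\mathbb R^m$ is $\lambda$-Lipschitz if
$$|g(x)-g(y)|\le\lambda|x-y|\qquad\text{for all }x,y\in\mathbb R^d.$$
Many uses of this property in machine learning involve several outputs and an exact constant. For example, convergence proofs for iterative image recovery ask for a $1$-Lipschitz network. The condition is hard to impose, and a common substitute is to penalize the Jacobian at sampled inputs [PFL18, PRTW21].

Lange, Marcussen, and Vasilyan [LMV26] build their proper learner for real-valued Lipschitz functions around such a penalty, the *gradient defect*
$$\Gamma(f)=\mathbb E\,(\|Df(\mathbf x)\|-1)_+^2 .$$
They prove that, under the Gaussian distribution, a polynomial with defect at most $\exp(-4/\varepsilon^4)$ is $O(\varepsilon)$-close to a $1$-Lipschitz function, whatever the dimension.

**One output vs. several.** With $\|\cdot\|$ the operator norm, the defect is defined and convex for maps into $\mathbb R^m$. The scalar analysis does not carry over, because envelopes and sublevel sets use the order of the real line. Correcting each coordinate separately gives the Lipschitz constant $\sqrt m$. Reaching $1+\eta$ through scalar projections takes about $\eta^{-(m-1)/2}$ directions, which suggests a rate whose exponent worsens with every added output. We therefore ask:

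> *How far from Lipschitz can a vector-valued map with small gradient defect be?*

### 1.1 Our results

The exponent drops when a second output is added, and never drops again. Write $\Delta_\ell(f)$ for the $L_\ell$ distance from $f$ to the $1$-Lipschitz maps.

**Theorem 1.1** (Upper bound; Theorems 6.1 and 7.1, informal). *Let $f:\mathbb R^d\to\mathbb R^m$ have defect $\Gamma\le1/2$ under the standard Gaussian distribution. For a universal constant $C$,*
$$\Delta_2(f)\le C^m\,\Gamma^{1/3}\log^{3/2}(1/\Gamma),\qquad \Delta_1(f)\le C^m\,\Gamma^{2/5}\log^{3/2}(1/\Gamma).$$
*If $|f|\le B$, these bounds hold under every log-concave distribution, with $B\log(1/\Gamma)$ in place of $\log^{3/2}(1/\Gamma)$.*

**Theorem 1.2** (Lower bound; Theorem 8.1, informal). *Let $m\ge2$ and $d\ge3$. For every sufficiently small $\Gamma>0$, there are bounded maps $f_1,f_2$ with Gaussian defect at most $\Gamma$ and*
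$$\Delta_2(f_2)\ge\frac{\Gamma^{1/3}}{\log^{12}(1/\Gamma)},\qquad \Delta_1(f_1)\ge\frac{\Gamma^{2/5}}{\log^{12}(1/\Gamma)}.$$

Ignoring logarithms and the factor $C^m$, the following defects guarantee distance $\varepsilon$.

| Outputs | $L_1$ distance | $L_2$ distance |
|---|---|---|
| $m=1$ (Remark 6.3) | $\varepsilon^2$ | $\varepsilon^2$ |
| every $m\ge2$ (optimal) | $\varepsilon^{5/2}$ | $\varepsilon^3$ |

The formal theorems treat every moment of $(\|Df\|-1)_+$. For the first moment and $L_1$ distance the exponent is $2/3$, so the linear Poincaré-type inequality fails already for maps of the plane. To our knowledge, the optimal exponent was not known for any $d,m\ge2$.

The theorems also determine the gap of the convex relaxation that replaces Lipschitzness by the constraint $\Gamma(f)\le\alpha$. By the triangle inequality, a feasible predictor beats the absolute loss of the best Lipschitz map by at most about $\alpha^{2/5}$. The labels $\mathbf y=f_1(\mathbf x)$ attain this gap.

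Our results are structural: we do not compute the nearby Lipschitz map efficiently. We also leave open the correct power of the logarithm.

### 1.2 Our techniques

**Transport with an indefinite cost.** We match violating pairs using the weight $|f(x)-f(y)|^2-|x-y|^2$. Its mixed second derivative differs from that of the usual quadratic cost by a matrix of rank at most $m$. If $f$ is Lipschitz on each side of the matching, this implies that sliding points along the matched segments compresses a log-concave measure by at most $2^m$.

**Induction on scales in the range.** To obtain sides on which $f$ is already Lipschitz, we remove violations in increasing order of $|f(x)-f(y)|$. All coverings then take place in $\mathbb R^m$, and their size depends on neither $d$ nor the accuracy.

### 1.3 Related work

**Gradient penalties.** The closest earlier result is [LMV26, Sections 5–6], for one output and Gaussian inputs. We follow its plan of smoothing, finding a large set without violations, and extending from that set. There the exceptional set is bounded by a Harnack inequality, at a cost exponential in the inverse smoothing time. Our Proposition 5.1 pays a logarithm. Architectures that enforce the vector-valued constraint exactly are studied in [MFS26].

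**Truncation and rigidity.** Müller [Mül99], sharpening Zhang [Zha92], shows that gradients approaching a compact convex set in $L_1$ can be made to approach it uniformly by changing the maps on small sets. These arguments average over Euclidean balls, and their rates deteriorate with $d$. The Lusin theorem of [ABT18] is dimension-free and allows Hilbert targets, but does not preserve the Lipschitz constant. For gradients near $SO(d)$, the rigidity estimate of [FJM02] is linear. Theorem 8.1 rules out a linear analogue for the convex hull of $O(d)$.

**Matchings and transport.** Maximum-weight matchings of violating pairs were used for scalar Lipschitz testing in [CS13]. Optimal transport was applied to directed Poincaré inequalities in [FP24]. Our density estimate adapts the Jacobian proof of displacement convexity [McC97, CMS01]. The matrix argument it needs is related to known phase inequalities [WCKQ20].

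**Vector-valued extension.** We take the device of adding dimensions before applying Kirszbraun's theorem, with its square-root loss, from work on continuity of extensions [Kop12, Cio21a]. Ciosmak [Cio21b] showed that the mass balance along transport rays in the scalar theory fails for vector measures. The curved fibers in our lower bound reflect a similar phenomenon.

### 1.4 AI methodology

This paper was written by an AI model (Claude). The proofs have not been refereed or formally verified, and most older references are described from memory.

## 2 Technical overview

This section is informal and ignores logarithms and factors of $C^m$.

**The upper bound.** Suppose that $\|Df\|\le1$ outside a set of measure $\theta$, and $\|Df\|\le1+\eta$ on that set, so $\Gamma\approx\eta^2\theta$. One repair is to rescale $f$, which costs $\eta$. For a second repair, Sections 4 and 5 find a set of measure about $\theta$ that meets every significant violation. Section 6 then moves $f$ by about $\sqrt\eta$ on this set, which costs $\sqrt{\eta\theta}$ in $L_2$. The costs agree when $\theta=\eta$, and then both equal $\Gamma^{1/3}$.

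**The lower bound.** We build a Lipschitz map that nearly preserves the length of every curve in a bundle. The bundle has width $1$ at its ends and width $\sqrt\eta$ at its waist. A sideways push of size $\sqrt\eta$ at the waist lengthens all the curves by $\eta$, and creates defect only there. A Lipschitz approximator must shorten every curve, which costs $\eta$. Rotating the picture in $\mathbb R^3$ gives the waist measure $\eta$, so $\Gamma\approx\eta^3$.

## 3 Preliminaries

Throughout, $\mu$ is a probability measure on $\mathbb R^d$ with a log-concave density. Expectations and function norms refer to $\mu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes universal constants. For locally Lipschitz $f$, $p\ge1$, and $\ell\in\{1,2\}$, set
$$r_f=(\|Df\|-1)_+,\qquad \Gamma_p(f)=\mathbb E\,r_f^p,\qquad \Delta_\ell(f)=\inf_{\operatorname{Lip}(g)\le1}\|f-g\|_\ell .$$
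Thus $\Gamma=\Gamma_2$.

### 3.1 Extension and smoothing

**Fact 3.1** (Kirszbraun's theorem [Kir34, Val45]). *A $\lambda$-Lipschitz map from a subset of a Hilbert space into $\mathbb R^m$ has a $\lambda$-Lipschitz extension to the whole space.*

Call $\mu$ *regular* if its density is $e^{-V}$, where $V$ is smooth and convex with bounded Hessian. For regular $\mu$, let $U_s$ be the Markov semigroup generated by $\sum_i\partial_i^2-\nabla V\cdot\nabla$. It preserves $\mu$, and it acts on maps coordinatewise.

**Fact 3.2** (Smoothing [BGL14, Sections 3.2 and 4.7; Led94]). *Let $\mu$ be regular and $s>0$. For bounded measurable $h:\mathbb R^d\to\mathbb R$, the function $U_sh$ is smooth and $|\nabla U_sh|\le\|h\|_\infty/\sqrt{2s}$. If $h$ is also Lipschitz, then*
$$|\nabla U_sh|\le U_s|\nabla h|,\qquad \|h-U_sh\|_1\le\sqrt{2s}\,\mathbb E|\nabla h| .$$

**Fact 3.3** (Maurey–Pisier inequality [Pis86]). *Let $\mathbf x,\mathbf x'$ be independent standard Gaussians, and let $f$ be locally Lipschitz with $\mathbb E\|Df(\mathbf x)\|<\infty$. Then $f(\mathbf x)$ is integrable, and every convex $\Psi:\mathbb R^m\to[0,\infty)$ satisfies*
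$$\mathbb E\,\Psi(f(\mathbf x)-\mathbb Ef)\le\mathbb E\,\Psi\big(\tfrac\pi2Df(\mathbf x)\mathbf x'\big).$$

### 3.2 Optimal transport

**Fact 3.4** (Duality [Vil09, Chapter 5]). *Let $\nu_0,\nu_1$ be compactly supported measures of equal positive finite mass, and let $c$ be continuous. If a coupling $\pi$ minimizes $\int c\,d\pi$, there is a continuous $\psi$ such that*
$$\phi(x):=\max_{y\in\operatorname{supp}\nu_1}\{\psi(y)-c(x,y)\}$$
*satisfies $\phi(x)=\psi(y)-c(x,y)$ on $\operatorname{supp}\pi$. In particular, any $(x,y),(x',y')\in\operatorname{supp}\pi$ satisfy $c(x,y)+c(x',y')\le c(x,y')+c(x',y)$.*

**Fact 3.5** (Alexandrov's theorem [Vil09, Chapter 14]). *A locally semiconvex function $\phi$ has a second-order Taylor expansion at almost every $x$. Its symmetric Hessian there is also the derivative of $\nabla\phi$ along the points where $\nabla\phi$ exists.*

**Fact 3.6** (Change of variables [AGS08, Lemma 5.5.3]). *Let $\nu$ have density $\rho$, and let $T$ be injective and approximately differentiable on a set of full $\nu$-measure. The image of $\nu$ under $T$ has a density $\rho'$ if and only if $\det DT\ne0$ $\nu$-almost everywhere. In that case $\rho'(T(x))\,|\det DT(x)|=\rho(x)$ for $\nu$-almost every $x$.*

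## 4 From two Lipschitz pieces to one

In this section and the next, $\mu$ is regular. We first show that a map that is Lipschitz on each of two sets becomes Lipschitz on their union after a small deletion. The Lipschitz constant does not increase, so the statement can be iterated.

**Proposition 4.1** (Merging two pieces). *Let $q:\mathbb R^d\to\mathbb R^m$ be Lipschitz and $0\le\kappa<\lambda$. Suppose $q$ is $\lambda$-Lipschitz on each of two bounded Borel sets $A_0,A_1$. Then $q$ is $\lambda$-Lipschitz on $(A_0\cup A_1)\setminus Z$ for a Borel set $Z$ with*
$$\mu(Z)\le\frac{2^{m+1}}{\lambda-\kappa}\,\mathbb E(\|Dq\|-\kappa)_+ .$$

### 4.1 A determinant inequality

**Lemma 4.2.** *Let $M$ be a real $d\times d$ matrix with $\|M\|<1$ and rank at most $m$. Let $P$ be real, symmetric, and positive definite, and put $S=(I-M)^{-1}P$. For $0\le t\le1$,*
$$|\det((1-t)I+tS)|\ge2^{-m}|\det S|^t .$$

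*Proof.* The matrix $S^{-1}$ is similar to $N=P^{-1/2}(I-M)P^{-1/2}$. Write $N=H+iK$, where
$$H=\frac{N+N^T}2,\qquad K=\frac{N-N^T}{2i}.$$
Then $H$ is positive definite, and $K$ is Hermitian of rank at most $2m$. Since $\overline K=-K$, the spectrum of $K$ is symmetric, so $K$ has at most $m$ positive eigenvalues. Every eigenvalue of $N$ has positive real part. Let $\theta_1,\dots,\theta_d\in(-\pi/2,\pi/2)$ be their arguments. We claim that
$$\sum_j|\theta_j|\le\pi m. \tag{1}$$

Let $E\subseteq\mathbb C^d$ be the sum of the generalized eigenspaces with $\theta_j>0$. Let $H_E,K_E$ be the compressions to $E$, so that $N|_E=H_E+iK_E$. The Hermitian matrix $H_E^{-1/2}K_EH_E^{-1/2}$ has eigenvalues $k_j$, at most $m$ of which are positive.

For $0\le s\le1$, the eigenvalues of $H_E+isK_E$ lie in the open right half-plane. The sum of their principal arguments is therefore a continuous argument of
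$$\det(H_E+isK_E)=\det H_E\prod_j(1+isk_j).$$
So is $\sum_j\arctan(sk_j)$. Both vanish at $s=0$, so they coincide. At $s=1$ this gives $\sum_{\theta_j>0}\theta_j\le\pi m/2$. Since $N$ is real, (1) follows.

Now let $\zeta$ be an eigenvalue of $S$ with argument $\theta$. Projecting onto the direction $e^{i\theta/2}$ gives
$$|1-t+t\zeta|\ge\cos(\theta/2)\,(1-t+t|\zeta|)\ge2^{-|\theta|/\pi}|\zeta|^t .$$
The last step uses AM–GM and the concavity of $\log\cos(\theta/2)$ on $[0,\pi/2]$. The arguments of the eigenvalues of $S$ are the $-\theta_j$. Multiplying over them and applying (1) proves the lemma. ∎

### 4.2 Matched segments do not crowd together

For a measure $\pi$ on pairs $(x,y)$, let $\pi_t$ be its image under $(x,y)\mapsto(1-t)x+ty$. Its marginals are $\pi_0$ and $\pi_1$.

**Lemma 4.3** (Bounded compression). *Let $F,G:\mathbb R^d\to\mathbb R^m$ be smooth with Lipschitz constants less than $1$, and let*
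$$c(x,y)=\langle F(x),G(y)\rangle-\langle x,y\rangle .$$
*Suppose $\pi$ is compactly supported, $\pi_0,\pi_1\le\mu$, and $\pi$ minimizes $\int c\,d\pi$ among couplings of its marginals. Then $\pi_t\le2^m\mu$ for $0<t<1$.*

*Proof.* Assume $\pi\ne0$ and take $\phi$ from Fact 3.4. It is locally semiconvex, because $c$ is smooth and the maximum is over a compact set. Let $(x,y)\in\operatorname{supp}\pi$, where $x$ is as in Fact 3.5. The function $\phi+c(\cdot,y)$ is minimized at $x$, so
$$\nabla\phi(x)=y-DF(x)^TG(y),\qquad P:=D^2\phi(x)+D^2_{xx}c(x,y)\succeq0. \tag{2}$$

The map $y\mapsto DF(x)^TG(y)$ is a strict contraction. Hence, wherever $\nabla\phi(x)$ exists, the equation in (2) has a unique solution $y=T(x)$. By the implicit function theorem, this solution is a smooth function of $(x,\nabla\phi(x))$. Thus $\pi$ is concentrated on the graph of $T$, and $T$ is approximately differentiable almost everywhere. Differentiating the equation gives
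$$(I-M)\,DT(x)=P,\qquad M=DF(x)^TDG(T(x)).$$
Here $\|M\|<1$ and $M$ has rank at most $m$.

Exchanging the roles of $x$ and $y$ shows that $T$ is injective on a set of full $\pi_0$-measure. Let $\rho_0,\rho_1\le e^{-V}$ be the densities of the marginals. By Fact 3.6, for $\pi_0$-almost every $x$, the matrix $P$ is nonsingular and $\rho_0(x)=\rho_1(T(x))|\det DT(x)|$.

Next we show that $T_t=(1-t)\,\mathrm{id}+tT$ is injective on a set of full $\pi_0$-measure. For two pairs in $\operatorname{supp}\pi$, Fact 3.4 gives
$$\langle x-x',y-y'\rangle\ge\langle F(x)-F(x'),G(y)-G(y')\rangle\ge-\operatorname{Lip}(F)\operatorname{Lip}(G)\,|x-x'|\,|y-y'| .$$
If the pairs meet at time $t$, then $y-y'$ is a negative multiple of $x-x'$. The left side then equals $-|x-x'||y-y'|$, which forces $x=x'$.

By Lemma 4.2 and Fact 3.6, $\pi_t$ has a density $\rho_t$, and for $\pi_0$-almost every $x$,
$$\rho_t(T_t(x))=\frac{\rho_0(x)}{|\det DT_t(x)|}\le2^m\rho_0(x)^{1-t}\rho_1(T(x))^t\le2^me^{-V(T_t(x))}.$$
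The last inequality is the convexity of $V$. ∎

### 4.3 Deleting a maximum-weight matching

*Proof of Proposition 4.1.* After dividing $q$ and $\kappa$ by $\lambda$, we may assume $\lambda=1$. Passing to closures, we may assume that $A_0,A_1$ are compact and nonempty. Set
$$W(x,y)=|q(x)-q(y)|^2-|x-y|^2 .$$
Let $\mathcal M$ be the weakly compact set of nonnegative measures on $A_0\times A_1$ with both marginals at most $\mu$.

We first find a maximizer of $\int W\,d\pi$ over $\mathcal M$ with bounded compression. Extend $q|_{A_0}$ and $q|_{A_1}$ by Fact 3.1, mollify the extensions at scale $1/n$, and multiply them by $1-1/n$. This gives smooth maps $F_n,G_n$ with Lipschitz constants less than $1$, such that
$$W_n(x,y)=|F_n(x)-G_n(y)|^2-|x-y|^2$$
tends to $W$ uniformly on $A_0\times A_1$.

Let $\pi^{(n)}$ maximize $\int W_n$ over $\mathcal M$. Up to terms depending on one variable, $W_n$ is $-2$ times the cost in Lemma 4.3. Hence $\pi^{(n)}_t\le2^m\mu$. A weak subsequential limit $\pi$ maximizes $\int W$ and satisfies $\pi_t\le2^m\mu$ for $0<t<1$. Both properties survive if we restrict $\pi$ to $\{W>0\}$, and we do so.

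Next we bound the total mass $|\pi|$. Each $\pi_t$ is absolutely continuous. So, for $\pi$-almost every pair, $q$ is differentiable at almost every point of the segment. Since $W(x,y)>0$, the average of $\|Dq\|$ on this segment exceeds $1$. Therefore
$$(1-\kappa)|\pi|\le\int_0^1\!\!\int(\|Dq\|-\kappa)_+\,d\pi_t\,dt\le2^m\,\mathbb E(\|Dq\|-\kappa)_+ .$$

Finally, let $A_i'$ be the support of the unmatched measure $\mu|_{A_i}-\pi_i$. Then $\mu(A_i\setminus A_i')=\pi_i(A_i\setminus A_i')\le|\pi|$. Suppose $W(x,y)>0$ for some $x\in A_0'$ and $y\in A_1'$. Restrict the unmatched measures to small neighborhoods of $x$ and $y$, and add their product to $\pi$. The result lies in $\mathcal M$ and has larger weight, a contradiction. Thus $q$ is $1$-Lipschitz on $A_0'\cup A_1'$, and we take $Z=(A_0\setminus A_0')\cup(A_1\setminus A_1')$. ∎

## 5 From small defect to a large Lipschitz set

We now apply Proposition 4.1 at every scale. Smoothing supplies the smallest scale.

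**Proposition 5.1** (A large Lipschitz set). *Let $f:\mathbb R^d\to\mathbb R^m$ be Lipschitz with $|f|\le1$, and let $0<s,\eta\le1$. Then $q=U_{2s}f$ is $(1+3\eta)$-Lipschitz on a Borel set $S$ with*
$$\mu(S^c)\le C^m\log\frac2{\eta s}\cdot\frac{\mathbb E(r_f-\eta)_+}{\eta}.$$

Given $q$ and $\lambda$, call a set *$\rho$-good* if it contains no pair with $\lambda|x-y|<|q(x)-q(y)|\le\rho$.

**Lemma 5.2** (Doubling the scale). *Let $q$ be Lipschitz and $0\le\kappa<\lambda$. Every bounded $\rho$-good Borel set $S$ has a $2\rho$-good Borel subset $S'$ with*
$$\mu(S\setminus S')\le\frac{C^m}{\lambda-\kappa}\,\mathbb E(\|Dq\|-\kappa)_+ .$$

*Proof.* Let $\mathcal N$ be a maximal $\rho/2$-separated subset of $\mathbb R^m$. The sets
$$S_a=\{x\in S:|q(x)-a|\le\rho/2\},\qquad a\in\mathcal N,$$
cover $S$. Since $S$ is $\rho$-good, $q$ is $\lambda$-Lipschitz on each of them.

Let $\Phi_a$ be the radial map about $a$ that sends radius $t$ to radius $\min\{t,(8\rho-t)_+\}$. It is $1$-Lipschitz, fixes the ball of radius $4\rho$, and is constant outside the ball of radius $8\rho$. Hence, almost everywhere,
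$$(\|D(\Phi_a\circ q)\|-\kappa)_+\le(\|Dq\|-\kappa)_+\,\mathbf 1\{|q-a|\le8\rho\}. \tag{3}$$

For $a,b\in\mathcal N$ with $|a-b|\le3\rho$, the map $\Phi_a\circ q$ agrees with $q$ on $S_a\cup S_b$. Apply Proposition 4.1 to this map and these two sets, obtaining $Z_{ab}$. Let $S'=S\setminus\bigcup Z_{ab}$. Any $x,y\in S'$ with $|q(x)-q(y)|\le2\rho$ lie in one such union $S_a\cup S_b$. Thus $S'$ is $2\rho$-good.

By volume comparison, a point of $\mathbb R^m$ is within $8\rho$ of at most $33^m$ centers $a$, and each $a$ has at most $13^m$ partners $b$. Summing the bounds on $\mu(Z_{ab})$ using (3) proves the lemma. ∎

*Proof of Proposition 5.1.* Set $r_1=\min\{U_sr_f,s^{-1/2}\}$ and $\bar r=U_sr_1$. Applying Fact 3.2 to $\langle f,v\rangle$ for each unit vector $v$ gives $\|DU_sf\|\le1+r_1$. A second application, together with Jensen's inequality, gives
$$\|Dq\|\le1+\bar r,\qquad \operatorname{Lip}(\bar r)\le1/s,\qquad \mathbb E(\bar r-\eta)_+\le\mathbb E(r_f-\eta)_+=:\eta\delta .$$
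If $\delta=0$, take $S=\mathbb R^d$. Otherwise, let $S_0$ be the intersection of $\{\bar r\le2\eta\}$ with a large ball. By Markov's inequality, we can arrange $\mu(S_0^c)\le2\delta$.

Put $\lambda=1+3\eta$ and $\kappa=1+\eta$. Within distance $\eta s$ of $S_0$ we have $\|Dq\|\le\lambda$. A pair with $\lambda|x-y|<|q(x)-q(y)|\le\eta s$ has $|x-y|<\eta s$, so no such pair lies in $S_0$. Hence $S_0$ is $\eta s$-good.

Apply Lemma 5.2 a total of $\lceil\log_2(2/(\eta s))\rceil$ times. Each application deletes measure at most $C^m\delta$, and the final set is $2$-good. Since $|q|\le1$, the map $q$ is $\lambda$-Lipschitz on it. ∎

## 6 From large Lipschitz sets to a nearby Lipschitz map

**Theorem 6.1** (Bounded maps). *Let $\mu$ be log-concave, $p\ge1$, $\ell\in\{1,2\}$, and $0<\eta<1$. If $f:\mathbb R^d\to\mathbb R^m$ is locally Lipschitz, $|f|\le B$, and $\Gamma_p(f)\le\eta^{p+\ell/2}$, then*
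$$\Delta_\ell(f)\le C^mB\,\eta\log(2/\eta).$$

An arbitrary extension from the set in Proposition 5.1 could move the deleted points too far. The next lemma lets us prescribe how far each point may move.

**Lemma 6.2** (Extension with tolerances). *Suppose $q:\mathbb R^d\to\mathbb R^m$ and $a:\mathbb R^d\to[0,\infty)$ satisfy*
$$|q(x)-q(y)|^2\le\lambda^2|x-y|^2+a(x)^2+a(y)^2\qquad\text{for all }x,y.$$
*Then some $\lambda$-Lipschitz map $g$ satisfies $|g-q|\le a$ everywhere.*

*Proof.* Let $(e_x)_{x\in\mathbb R^d}$ be an orthonormal family in a Hilbert space $\mathcal H$. The hypothesis says that $(\lambda x,a(x)e_x)\mapsto q(x)$ is $1$-Lipschitz on a subset of $\mathbb R^d\oplus\mathcal H$. Extend it to $Q$ by Fact 3.1, and set $g(x)=Q(\lambda x,0)$. ∎

*Proof of Theorem 6.1.* Replacing $f$ by $f(B\,\cdot)/B$ and rescaling $\mu$, we may assume $B=1$. We first suppose that $\mu$ is regular and $f$ is globally Lipschitz. In this case we assume only $\Gamma_p(f)\le2\eta^{p+\ell/2}$.

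**Smoothing.** Let $s=\eta^4$ and $q=U_{2s}f$. Since $\mathbb E\|Df\|\le3$, Fact 3.2 gives $\|f-q\|_1\le6m\eta^2$. As $|f-q|\le2$,
$$\|f-q\|_\ell\le\|f-q\|_2\le\sqrt{12m}\,\eta. \tag{4}$$

**Choosing the tolerances.** Put $\eta_k=2^k\eta$ and $N=\lceil\log_2(1/\eta)\rceil$. For $0\le k<N$, Proposition 5.1 gives a set $S_k$ on which $q$ is $(1+3\eta_k)$-Lipschitz. Since $(r-\eta_k)_+/\eta_k\le(r/\eta_k)^p$ for $r\ge0$,
$$\mu(S_k^c)\le\Lambda\,\Gamma_p(f)\,\eta_k^{-p},\qquad \Lambda=C^m\log(2/\eta). \tag{5}$$
Let $k(x)$ be the least $k\in\{0,\dots,N\}$ such that $x\in S_j$ for all $k\le j<N$. Set $a(x)=0$ if $k(x)=0$, and $a(x)=5\sqrt{\eta_{k(x)}}$ otherwise.

We check the hypothesis of Lemma 6.2 with $\lambda=1+3\eta$. Given $x,y$, let $k=\max\{k(x),k(y)\}$. If $k=0$, both points lie in $S_0$. If $k=N$, then $|q(x)-q(y)|^2\le4\le25\eta_N$. Otherwise both points lie in $S_k$, and
$$|q(x)-q(y)|^2-|x-y|^2\le4\big(1-(1+3\eta_k)^{-2}\big)\le24\eta_k\le a(x)^2+a(y)^2 .$$
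We obtain a $(1+3\eta)$-Lipschitz map $g$ with $|g-q|\le a$.

**Bounding the error.** A point with $k(x)=k+1$ lies outside $S_k$. By (5),
$$\mathbb E\,a^\ell\le\sum_{k=0}^{N-1}(50\eta_k)^{\ell/2}\mu(S_k^c)\le100\,\Lambda\,\eta^\ell\sum_{k=0}^{N-1}2^{-k(p-\ell/2)} .$$
The last sum is at most $4$ when $\ell=1$, and at most $N$ when $\ell=2$. In both cases $\|a\|_\ell\le C^m\eta\log(2/\eta)$.

Project the values of $g$ onto the unit ball, which does not increase $|g-q|$. Then divide by $1+3\eta$, which moves them by at most $3\eta$. The result is $1$-Lipschitz, and (4) gives the claimed bound.

**The general case.** Let $D$ be a large ball, and let $\tilde f$ be $f$ composed with the projection onto $D$. Let $\tilde\mu$ be $\mu(\,\cdot\mid D)$ convolved with a Gaussian of small variance. Then $\tilde f$ is globally Lipschitz and $\tilde\mu$ is regular.

As the variance tends to zero, $\tilde\mu\to\mu(\,\cdot\mid D)$ in total variation. Since $r_{\tilde f}$ is bounded, we can arrange $\Gamma_p(\tilde f)\le2\eta^{p+\ell/2}$ under $\tilde\mu$, with $\mu(D^c)$ and the total variation distance from $\tilde\mu$ to $\mu$ arbitrarily small. The approximator constructed above is bounded by $1$. Its error bound therefore transfers to $f$ and $\mu$ with an arbitrarily small loss. ∎

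**Remark 6.3** (One output). For $m=1$ the square root can be avoided. Use $a(x)=6\eta_{k(x)}$ when $k(x)>0$. The same three cases give $|q(x)-q(y)|\le\lambda|x-y|+a(x)+a(y)$. Then $g(x)=\inf_y\{q(y)+a(y)+\lambda|x-y|\}$ satisfies $|g-q|\le a$. By (5), if $\ell\le p$, the weaker assumption $\Gamma_p(f)\le\eta^p$ already gives $\Delta_\ell(f)\le CB\eta\log^2(2/\eta)$.

## 7 Removing the range bound

**Theorem 7.1** (Gaussian inputs). *Let $\mu$ be the standard Gaussian distribution, $\ell\in\{1,2\}$, $p\ge\ell$, and $0<\eta<1$. Every locally Lipschitz $f:\mathbb R^d\to\mathbb R^m$ with $\Gamma_p(f)\le\eta^{p+\ell/2}$ satisfies*
$$\Delta_\ell(f)\le C^m\eta\log^{3/2}(2/\eta).$$

*Proof.* We have $\|r_f\|_\ell\le\|r_f\|_p\le\eta$, and we may assume $\mathbb Ef=0$. Let $f_B$ be $f$ with its values projected onto the ball of radius $B=C(\sqrt m+\sqrt{\log(2/\eta)})$. Projection does not increase $\Gamma_p$.

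Let $\mathbf z$ be an independent standard Gaussian in $\mathbb R^m$. Given $\mathbf x$, the length $|Df(\mathbf x)\mathbf x'|$ is stochastically dominated by $(1+r_f(\mathbf x))|\mathbf z|$. Fact 3.3 with $\Psi(v)=(|v|-B)_+^\ell$, followed by Gaussian concentration, gives
$$\|f-f_B\|_\ell\le\big\|(\tfrac\pi2|\mathbf z|-B)_+\big\|_\ell+\tfrac\pi2\sqrt m\,\|r_f\|_\ell\le C\sqrt m\,\eta .$$
Now apply Theorem 6.1 to $f_B$. ∎

Theorem 1.1 follows by taking $p=2$ and $\eta=\Gamma^{2/(4+\ell)}$.

## 8 Why the exponent is optimal

**Theorem 8.1** (Lower bound). *Let $\ell\in\{1,2\}$, $d\ge\ell+1$, and $m\ge2$, and let $\mu$ be the standard Gaussian distribution. For every $\eta>0$ below a universal constant, there is a Lipschitz map $F:\mathbb R^d\to\mathbb R^m$ with $|F|\le5$ such that*
$$\Gamma_p(F)\le\eta^{p+\ell/2}\quad\text{for all }p\ge1,\qquad \Delta_\ell(F)\ge\frac{\eta}{\log^{12}(1/\eta)} .$$

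Write $\eta=w^2$ and $w=e^{-K}$. All estimates below assume that $K$ is sufficiently large.

### 8.1 The hourglass map

On the rectangle $\Omega=[-1,1]\times[w,4]$, define
$$u(x,y)=\Big(\tfrac43K^2x^3y,\ \ \log y-2Kx^2-\tfrac13K^2x^4\Big).$$
For a vector $v=(v_1,v_2)$ at the point $(x,y)$, put $\nu=v_2-2Kxy\,v_1$. Differentiation gives
$$\langle Du\,v,v\rangle=\frac{\nu^2}y,\qquad |Du\,v|\le\frac{|\nu|}y+CK^2|v|. \tag{6}$$
The quadratic form vanishes along the curves $y=\sigma h(x)$, where $\sigma$ is constant and $h(x)=we^{Kx^2}$. The curves with $2\le\sigma\le3$ form our bundle. It has width $w$ at $x=0$ and width $1$ at $x=\pm1$.

Fix a smooth $\chi\ge0$ that is compactly supported in $(-2,2)\times(1,10)$ and equals $1$ on $[-1,1]\times[2,9]$. Let $\psi(x,y)=\chi(\sqrt Kx,y/w)$, and let $\Sigma$ be its support. For a small universal $c_0>0$, set
$$\tilde u=u+(0,c_0\psi),\qquad f=(1-\zeta)(\mathrm{id}-\epsilon\tilde u),\qquad \epsilon=K^{-8}w,\qquad \zeta=K^{-11}w^2 .$$

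**Lemma 8.2** (The defect stays in the waist). *On $\Omega$, we have $|f|\le5$ and $\|Df\|\le1+K^{-6}w^2\,\mathbf 1_\Sigma$.*

*Proof.* The first bound holds because $|\tilde u|\le CK^2$. For the second, let $|v|=1$. On $\Sigma$ we have $w\le y\le10w$, so $|v_2|\le|\nu|+20Kw$. Hence, on $\Sigma$,
$$|\partial_v\psi|\le C\Big(\frac{|\nu|}y+K\Big),\qquad |v_2\,\partial_v\psi|\le C\Big(\frac{\nu^2}y+K^2w\Big).$$
For small enough $c_0$, these bounds and (6) give, throughout $\Omega$,
$$\langle D\tilde u\,v,v\rangle\ge\frac{\nu^2}{2y}-K^2w\,\mathbf 1_\Sigma,\qquad |D\tilde u\,v|^2\le C\Big(\frac{\nu^2}{y^2}+K^4\Big).$$
Expand $|v-\epsilon D\tilde u\,v|^2$. Since $\epsilon/y\le K^{-8}$, the terms containing $\nu^2$ have a nonpositive sum. Thus
$$|v-\epsilon D\tilde u\,v|^2\le1+2K^{-6}w^2\,\mathbf 1_\Sigma+CK^{-12}w^2 .$$
After taking square roots, the factor $1-\zeta$ absorbs the last term. ∎

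### 8.2 Every curve must be shortened

**Lemma 8.3.** *Every $1$-Lipschitz $g:\Omega\to\mathbb R^2$ satisfies $\int_\Omega|f-g|\,dx\,dy\ge K^{-11}w^2$.*

*Proof.* Fix $\sigma\in[2,3]$ and $X\in[1-1/K,1]$. Let $y(x)=\sigma h(x)$ and $\gamma(x)=(x,y(x))$. On $[-1,1]$,
$$|\gamma'|\le7K,\qquad 4Kw\le y''\le18K^2h .$$
By (6), $\langle Du\,\gamma',\gamma'\rangle=0$. Therefore
$$\langle(f\circ\gamma)',\gamma'\rangle=(1-\zeta)\big(|\gamma'|^2-\epsilon c_0(\psi\circ\gamma)'\,y'\big).$$
The function $\psi\circ\gamma$ vanishes near $\pm X$ and equals $1$ for $|x|\le K^{-1/2}$. Integrating by parts,
$$-\int_{-X}^X(\psi\circ\gamma)'\,y'\,dx=\int_{-X}^X(\psi\circ\gamma)\,y''\,dx\ge w .$$
Since $g$ is $1$-Lipschitz, $\langle(g\circ\gamma)',\gamma'\rangle\le|\gamma'|^2$ almost everywhere. So $R=(f-g)\circ\gamma$ satisfies
$$\int_{-X}^X\langle R',\gamma'\rangle\,dx\ge(1-\zeta)\epsilon c_0w-98K^2\zeta\ge\frac{c_0}2K^{-8}w^2 .$$

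Another integration by parts bounds the left side by
$$7K\big(|R(X)|+|R(-X)|\big)+18K^2\int_{-1}^1|R|\,h\,dx .$$
Average over $X\in[1-1/K,1]$, where $h(\pm X)\ge e^{-2}$. This gives
$$\frac{c_0}2K^{-8}w^2\le CK^2\int_{-1}^1|f-g|\big(x,\sigma h(x)\big)\,h(x)\,dx .$$
Finally, integrate over $\sigma\in[2,3]$ and substitute $dy=h(x)\,d\sigma$. ∎

*Proof of Theorem 8.1.* It suffices to treat $d=\ell+1$ and $m=2$. In larger dimensions we ignore the extra inputs and set the extra outputs to zero. Any approximator can then be restricted to slices and projected onto the first two outputs.

For $(x,z)\in\mathbb R\times\mathbb R^\ell$, set $F(x,z)=f(\Pi(x,|z|))$, where $\Pi$ is the projection onto $\Omega$. By Lemma 8.2, $r_F\le K^{-6}w^2\,\mathbf 1\{|z|\le10w\}$ almost everywhere. Hence
$$\Gamma_p(F)\le K^{-6}w^{2p}(10w)^\ell\le\eta^{p+\ell/2}.$$

Let $G$ be $1$-Lipschitz. For each unit vector $\omega\in\mathbb R^\ell$, Lemma 8.3 applies to $g_\omega(x,y)=G(x,y\omega)$. The Gaussian density is bounded below by a constant on $\{|x|\le1,\ |z|\le4\}$. Polar coordinates therefore give
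$$\|F-G\|_\ell^\ell\ge\frac1C\,\inf_\omega\int_\Omega|f-g_\omega|^\ell\,y^{\ell-1}\,dx\,dy .$$
For $\ell=1$, the right side is at least $K^{-11}w^2/C$. For $\ell=2$, Cauchy–Schwarz and $\int_\Omega y^{-1}\le CK$ show that it is at least $K^{-23}w^4/C$. In both cases $\|F-G\|_\ell\ge K^{-12}w^2$, and $K\le\log(1/\eta)$. ∎

## Appendix A. Why the constant depends on the number of outputs

For completeness, we check that for fixed $p$ the factor $C^m$ in Theorem 6.1 cannot be made subexponential. Let $n$ be even, $d=m=n+1$, and let $\mu$ be uniform on the cylinder $\{(t,z)\in\mathbb R\times\mathbb R^n:|t|\le1,\ |z|\le1\}$. Let $J$ be orthogonal with $J^T=-J$. Put $b=1-t^2$ and $\beta=t-t^3/3$, and define
$$u(t,z)=\big(\beta/4+t(|z|^2-1),\ \ bz+\beta Jz\big).$$
On the cylinder, $|u|$ and $\|Du\|$ are at most $C$. For $v=(\tau,\xi)$,
$$\langle Du\,v,v\rangle=b\,\big|\xi+\tfrac\tau2Jz\big|^2-(1-|z|^2)(1-b/4)\,\tau^2 .$$
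Let $f=(\mathrm{id}-\epsilon u)/(1+C_1\epsilon^2)$, extended by projection onto the cylinder. Choose $C_1$ large and then $\epsilon$ small, both universal. Then $|f|\le2$ and $\|Df\|\le2$, and $\|Df\|\le1$ wherever $|z|^2\ge1-\epsilon$. Thus $\Gamma_p(f)\le(1-\epsilon)^{n/2}$.

The map $x=(t,z)\mapsto x^*=(-t,Jz)$ preserves $\mu$, and
$$\langle u(x)-u(x^*),x-x^*\rangle=t\beta+4t^2(|z|^2-1)+2(b-\beta)|z|^2 .$$
This equals $-2/3$ at $t=|z|=1$. So it is at most $-1/2$ when $t,|z|\ge1-c_1$, for a universal $c_1>0$, and this set has measure at least $c_1^2/2$. Since $|x-x^*|\le3$, on this set $|f(x)-f(x^*)|\ge|x-x^*|+\epsilon/7$. Hence $\Delta_1(f)\ge c_1^2\epsilon/28$, a constant, while the defect is exponentially small in $m$.
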